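\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Skw}{Skew}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Phase Transition for the EKF on Stiefel Manifolds]{A Phase Transition for the Extended Kalman Filter on Stiefel Manifolds when Observing a Constant Particle}
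\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exact rate of convergence of the extended Kalman filter on the Stiefel manifold $\St_{n,k}$ for a constant particle with projected normal measurement errors. The result holds at every noise level $\xi$ when $n\ge C_0k$, where $C_0$ is an absolute constant. There is a single critical noise level, given in the real case by $n\xi_c^2=5.434\ldots+O(\sqrt{k/n})$. Below it the error after $m$ measurements is of order $m^{-1/2}$. Above it the error is almost surely of exact order $m^{-\lambda}$ with $\lambda<1/2$. An explicit rescaling of the gain removes the transition. In the same range we prove the conjecture of Figueras, Persson and Viitasaari on the intrinsic mean and variance of the projected normal distribution. Both phases are shown to occur for every $n>k$.
\end{abstract}

\maketitle
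\tableofcontents

\section{Introduction}

Measurements of a MIMO system with $n$ antennas and $k$ receivers are often modelled as noisy orthonormal $k$-frames, that is, as random points of a Stiefel manifold. Figueras, Persson and Viitasaari \cite{FPV1} proposed an extended Kalman filter for such data, and in \cite{FPV2} they studied it for a constant particle. In their simulations it behaves like the linear Kalman filter when the noise is small. For larger noise it is slower, increasingly so in higher dimensions, and they leave the rate open. Their construction also rests on a conjecture \cite[Conjecture 2.4]{FPV1}: a projected normal distribution has its centre as intrinsic mean, and its intrinsic variance determines the variance before projection. They proved this for $\mathbb S^2$ in \cite{FPV0}.

This article answers both questions, at every noise level, when the number of antennas exceeds a fixed multiple of the number of receivers. The slowdown turns out to be a phase transition. The error decays with the exponent $\min(\lambda,1/2)$, where in the real case
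\[
\lambda=\frac{\arctan(\xi\sqrt n)}{\xi\sqrt n}\Big(1+O\big(\sqrt{k/n}\big)\Big).
\]
For $k<n<C_0k$ we obtain the rate for small and for large noise. Intermediate noise levels remain open in that range, and we do not compute $C_0$.

The filter is a recursive intrinsic mean. Such means are known to converge in non-positive curvature \cite{Sturm} and for data confined to a small geodesic ball \cite{ADPY}, see \cite{CV} for Stiefel manifolds. Uniqueness of the intrinsic mean is likewise known under a support condition \cite{Afsari}, and for radial densities on spheres and other symmetric spaces \cite{ABM,MH}. These results do not apply here. The projected normal distribution has full support and is in general not a function of the distance to its centre, and the distance has in general no closed form \cite{WL}. Convergence in probability and the identification of the mean are stated in \cite{FPV2}. The arguments there discard the linearization errors and do not exclude other minimizers, so we do not rely on them.

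The threshold $1/2$ is classical in stochastic approximation \cite{Chung,Fabian}, see \cite{ZS} for manifolds, and our probabilistic arguments follow \cite{Benaim,BD,Pemantle,Tadic}. The main work is geometric. We must show that the mean squared distance has no local minimum other than the true point, and compute its Hessian there, uniformly in $k$ and $\xi$. Small noise is not an easy case, because a wrong point may lie near the cut locus of most measurements. We handle it through matrix inequalities that hold along minimizing geodesics of any length.

Section \ref{sec:EKF} gives the setting and the results, and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:sim} compares the exponent with the experiments of \cite{FPV2}.

\section{The extended Kalman filter on Stiefel manifolds}\label{sec:EKF}

\subsection{Background}

Let $\K$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\K$, and let $n>k\ge1$. For matrices and vectors we write $\ip AB=\operatorname{Re}\tr A^*B$ and $|A|^2=\ip AA$, while $\|A\|$ is the operator norm. The Hermitian and skew-Hermitian parts of $A$ are $\Herm A$ and $\Skw A$. We equip
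\[
\St=\St_{n,k}(\K)=\{x\in \mathrm M_{n,k}(\K):x^*x=I_k\}
\]
with the canonical metric $g_x(V,V')=\ip V{(I-\frac12xx^*)V'}$, and denote its real dimension by $d$. The polar projection is $\pr(X)=X(X^*X)^{-1/2}$. A tangent vector $V$ at $x$ is \emph{horizontal} if $x^*V=0$ and \emph{vertical} if $V=xx^*V$.

Fix $p\in\St$ and $\xi>0$. The projected normal variable with centre $p$ is $Y=\pr(p+\varepsilon)$, where the real coordinates of $\varepsilon$ are independent $N(0,\xi^2)$. It has a density, so $\log_xY$ is almost surely defined for each $x$. Put
\[
f(x,y)=\tfrac12\dist^2(x,y),\qquad F(x)=\E f(x,Y),\qquad \eta(\xi^2)=2F(p)/d .
\]
The minimizers of $F$ are the intrinsic means of $Y$, and $\eta$ is the intrinsic scalar variance of \cite{FPV2}. The corresponding quantity for the uniform distribution is the maximal scalar variance $\mathcal M$.

We have $\grad F(x)=-\E\log_xY$. The function $F$ is real analytic, since rotating $x$ has the same effect as rotating $p$ backwards, and $F$ depends on $p$ through a Gaussian convolution of a bounded function.

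\begin{definition}
A point $x\in\St$ is \emph{stable} if $\grad F(x)=0$ and $\Hess F(x)$ is positive semidefinite.
\end{definition}

Let $\mathcal H=\Hess F(p)$ and let $\Gamma$ be the covariance of $\log_pY$, both viewed as operators on $(T_p\St,g)$. For $p=I_{n,k}$, the metric and the law of $Y$ are preserved by complex conjugation and by the maps $X\mapsto\operatorname{diag}(h,h')Xh^*$ with $h,h'$ unitary over $\K$. Only real multiples of $p$ are fixed by all these maps, so $\grad F(p)=0$. Moreover, $T_p\St$ splits into inequivalent irreducible subspaces, one of which is the horizontal space. Hence $\mathcal H$ and $\Gamma$ commute, and $\mathcal H$ acts on horizontal vectors as a scalar, which we call $\lambda$. Its eigenvalues on the vertical space are called the vertical eigenvalues.

Throughout we write
\[
\delta=\sqrt{k/n},\qquad \alpha=\arctan\big(\xi\sqrt{\beta n}\big),
\]
and $\alpha_*=1.1655\ldots$ is the root of $\tan\alpha=2\alpha$ in $(0,\pi/2)$.

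\begin{theorem}\label{thm:mean}
There is an absolute constant $C_0$ such that the following holds, with absolute implied constants, for all $n\ge C_0k$ and all $\xi>0$.
\begin{enumerate}
\item[(i)] The only stable point is $p$. In particular, $p$ is the unique intrinsic mean of $Y$.
\item[(ii)] The map $\eta:[0,\infty)\to[0,\mathcal M)$ is a strictly increasing bijection, and $\eta(\xi^2)=\frac{\alpha^2}{\beta n}(1+O(\delta))$.
\item[(iii)] We have $\lambda=\alpha\cot\alpha\,(1+O(\delta))$, and every vertical eigenvalue equals $\frac{2\lambda}{1+\lambda}(1+O(\delta))$.
\item[(iv)] There is $\xi_c$ such that $\lambda-\frac12$ has the sign of $\xi_c-\xi$. It satisfies
\[
\beta n\xi_c^2=\tan^2\alpha_*+O(\delta)=5.434\ldots+O(\delta).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) prove \cite[Conjecture 2.4]{FPV1} for $n\ge C_0k$. At the two ends of the noise range no such restriction is needed.

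\begin{prop}\label{prop:ends}
Fix any $n>k$. If $\xi$ is sufficiently small or sufficiently large, then $p$ is the only stable point. As $\xi\to0$ we have $\mathcal H\to\id$. As $\xi\to\infty$, the product $\xi\lambda$ has a positive finite limit and every vertical eigenvalue is $(2+o(1))\lambda$.
\end{prop}

\subsection{The filtering problem}

The particle is a constant matrix $X_0$ with prior $N(\mu_0,\sigma_0^2I)$, where $\mu_0\in\St$ and $\sigma_0>0$. We condition on $X_0$ and set $p=\pr(X_0)$. The measurements $Z_m=\pr(p+\varepsilon_m)$ are then independent copies of $Y$. Put $\hat\eta(v)=v\mathcal M/(v+\mathcal M)$ and $v_0=\sigma_0^2$. Algorithm 1 of \cite{FPV2} reads
\begin{equation}\label{eq:filter}
\begin{aligned}
K_m&=\frac{v_{m-1}}{v_{m-1}+\xi^2},&\qquad \mu_m&=\exp_{\mu_{m-1}}\big(K_m\log_{\mu_{m-1}}Z_m\big),\\
P^K_m&=(1-K_m)\hat\eta(v_{m-1}),& v_m&=\hat\eta^{-1}(P^K_m).
\end{aligned}
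\end{equation}
Here $\mu_m$ is the filtered mean and $P_m^K$ is the variance that the filter reports. The following is our main theorem.

\begin{theorem}\label{thm:filter}
For all $n>k$ and $\xi>0$, the sequence $\mu_m$ converges almost surely to a stable point. Suppose that $n\ge C_0k$, or that $\xi$ is sufficiently small or sufficiently large in terms of $n$ and $k$. Then $\mu_m\to p$ almost surely, for every $\mu_0$, at the following rate.
\begin{enumerate}
\item[(i)] If $\lambda>\frac12$, then $\sqrt m\,\log_p\mu_m\to N\big(0,(2\mathcal H-\id)^{-1}\Gamma\big)$ in distribution.
\item[(ii)] If $\lambda=\frac12$, then $\sqrt{m/\log m}\,\log_p\mu_m\to N(0,\Gamma_h)$ in distribution, where $\Gamma_h$ is the horizontal part of $\Gamma$.
\item[(iii)] If $\lambda<\frac12$, then $m^\lambda\log_p\mu_m$ converges almost surely to a random horizontal vector, which is almost surely non-zero.
\end{enumerate}
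For $n\ge C_0k$ these cases are $\xi<\xi_c$, $\xi=\xi_c$ and $\xi>\xi_c$.
\end{theorem}

\begin{remark}
We shall see that $P^K_m\sim\xi^2/m$ at every noise level. In case (iii) the ratio of the true squared error to the reported variance therefore grows like $m^{1-2\lambda}$. For fixed $\xi$ and large $n/k$, halving the error asymptotically requires $2^{1/\lambda}$ times as many measurements, a factor which is exponential in $\sqrt n$.
\end{remark}

The loss can be repaired without any additional computation.

\begin{corollary}\label{cor:fix}
Let $n\ge C_0k$ and $\xi>0$. In the update of $\mu_m$, replace $K_m$ by $\frac{\tan\alpha}{\alpha}K_m$. Then $\mu_m\to p$ almost surely, and $\sqrt m\log_p\mu_m$ converges in distribution to a centred normal law whose covariance has trace $d\,\xi^2(1+O(\delta))$.
\end{corollary}

Up to the factor $1+O(\delta)$, this is the error per dimension of the linear Kalman filter that is given the unprojected data $p+\varepsilon_m$.

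\section{Proofs}\label{sec:proofs}

In Sections \ref{sec:geo} and \ref{sec:mean}, the constants $c,C>0$ are absolute, and $O(\cdot)$ refers to the operator norm with an absolute constant.

\subsection{Minimizing geodesics}\label{sec:geo}

Fix $x\in\St$ and put $\Pi=I-xx^*$. Give $SO(n)$, respectively $U(n)$, the bi-invariant metric $\frac12\ip\cdot\cdot$. Its action on $x$ is a Riemannian submersion onto $\St$. Call a skew-Hermitian $n\times n$ matrix $W$ \emph{admissible at $x$} if $\Pi W\Pi=0$. The geodesics from $x$ are the curves $e^{tW}x$ with $W$ admissible, see \cite{EAS}.

We write $W(x,y)$ for the generator of a minimizing geodesic that reaches $y$ at time one, so that $\log_xy=W(x,y)x$. The horizontal lift of this geodesic is minimizing in the group, hence
\[
\|W(x,y)\|\le\pi .
\]
The curvature of $\St$ is non-negative. Second difference quotients of $f(\cdot,y)$ along unit speed geodesics are therefore at most one, and Fatou's lemma gives
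\begin{equation}\label{eq:fatou}
\Hess F(x)\preceq\E\Hess_xf(x,Y)\preceq\id .
\end{equation}

Let $W$ be admissible with $\|W\|\le\pi$, and let $y=e^Wx$. Put $\Theta=(W^*W)^{1/2}$, $\sinc t=(\sin t)/t$ and
\begin{gather*}
A=x^*y,\qquad s=x+y,\qquad \Phi=\int_0^1x^*e^{tW}x\,dt,\\
R=\Herm\Phi=x^*\sinc(\Theta)x,\qquad Q=x^*\Theta\sin(\Theta)x .
\end{gather*}
Both $R$ and $Q$ are positive semidefinite. For a Hermitian matrix $T$ and a unit vector $u\in\K^k$ we write $T_u=u^*Tu$. Note that
\begin{equation}\label{eq:Q}
Q_u=\ip{Wxu}{yu}.
\end{equation}

\begin{lemma}\label{lem:N}
Suppose that the column spaces of $x$ and $y$ meet only in $0$. Then $R\succeq\frac14s^*s\succ0$, so $N=\Phi^{-1}$ exists, and
\begin{equation}\label{eq:W}
W=yNx^*-xN^*y^* .
\end{equation}
With $P=\Herm N$, every unit vector $u$ satisfies
\begin{gather}
|Nu|\ge1,\qquad |sNu|^2\le4P_u,\label{eq:P}\\
\ip u{ANu}\le-P_u+\tfrac12\ip{su}{sNu}+\sqrt{P_uQ_u}.\label{eq:AN}
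\end{gather}
\end{lemma}

\begin{proof}
We have $\frac12s^*s=I+\Herm A=x^*(I+\cos\Theta)x$, and $\sinc t\ge\frac12(1+\cos t)$ on $[0,\pi]$. This gives the bound on $R$. Since $\|\Phi\|\le1$ and $P=N^*RN$, we obtain \eqref{eq:P}.

Admissibility means $\Pi W=\Pi Wxx^*$. Thus $\Pi y=\Pi W\int_0^1e^{tW}x\,dt=\Pi Wx\Phi$, that is, $\Pi W=\Pi yNx^*$. The matrix $-W$ is admissible at $y$, and the same argument gives $(I-yy^*)W=-(I-yy^*)xN^*y^*$. The difference of the two sides of \eqref{eq:W} therefore has its range in both column spaces, so it vanishes.

Finally, $\Skw A=x^*W\sinc(\Theta)x$, so the Cauchy--Schwarz inequality yields
\[
|\ip u{(\Skw A)Nu}|\le|W\sinc(\Theta)^{1/2}xu|\,|\sinc(\Theta)^{1/2}xNu|=\sqrt{Q_uP_u}.
\]
Together with $\Herm A=\frac12s^*s-I$, this proves \eqref{eq:AN}.
\end{proof}

The next lemma bounds the trace of the Hessian over the horizontal directions that move the vector $xu$.

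\begin{lemma}\label{lem:trace}
Let $y$ be as in Lemma \ref{lem:N} and outside the cut locus of $x$, and let $W=W(x,y)$. If $w$ runs through a real orthonormal basis of the range of $\Pi$, then
\[
\sum_w\Hess_xf(wu^*,wu^*)\le\beta(n-2k)\ip u{ANu}+CkR_u+CP_u .
\]
\end{lemma}

\begin{proof}
The sum does not depend on the basis, so we may take $\beta(n-2k)$ of the vectors $w$ orthogonal to the columns of $y$ as well.

By invariance, $f(x',y)=D(x'^*y)$ for some function $D$. As $\Pi y$ has rank $k$, every $k\times k$ matrix is of the form $V^*y$ with $V$ horizontal. Hence $D$ is smooth near $A$. By \eqref{eq:W}, the derivative of $f$ along such a $V$ is $-\ip V{Wx}=-\operatorname{Re}\tr(V^*yN)$, so $dD(A)[E]=-\operatorname{Re}\tr(EN)$. If $w^*y=0$, then along the geodesic with velocity $wu^*$ the matrix $x'^*y$ equals $A-(1-\cos t)uu^*A$. Each such $w$ therefore contributes $\ip u{ANu}$.

For the other $\beta k$ vectors put $v=xu$ and $Z=wv^*-vw^*$, so that $Zx=wu^*$. Vary the geodesic $e^{tW}$ in the group by $\cos(\pi t/2)$ times the parallel transport of $Z$. The projected curves bound $f$ from above. The curvature term of a bi-invariant metric is one quarter of the squared length of the bracket, so the second variation formula gives
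\[
\Hess_xf(wu^*,wu^*)\le\tfrac18\big(\pi^2-\tfrac12|[W,Z]|^2\big).
\]
Since $w^*Ww=0$, we have $(I-ww^*)[W,Z]w=-(I-ww^*)Wv$. As $[W,Z]$ is skew-Hermitian, it follows that $\frac12|[W,Z]|^2\ge|Wv|^2-|w^*Wv|^2$. These vectors thus contribute at most
\[
\tfrac{\beta k}8\,v^*(\pi^2-\Theta^2)v+\tfrac\beta8|\Pi Wv|^2 .
\]
It remains to use $\pi^2-t^2\le C\sinc t$ on $[0,\pi]$, the identity $\Pi Wv=\Pi sNu$, and \eqref{eq:P}.
\end{proof}

We also need a region where the logarithm is smooth with bounds independent of the dimension. The use of a commutator series to control the block $\Pi W\Pi$ goes back to Zimmermann \cite{Zim}.

\begin{lemma}\label{lem:log}
If $\Herm(x^*y)\succeq-\frac1{20}I$, then $W(x,y)$ is the only admissible $W$ with $\|W\|\le2$ and $e^Wx=y$. For two such points,
\[
\|W(x,y_1)-W(x,y_2)\|\le C\|y_1-y_2\|.
\]
There is an absolute $r>0$ such that $\ell(X)=\log_x\pr(X)$ is smooth within operator distance $3r$ of $\{y\in\St:\Herm(x^*y)\succeq0\}$. There, its first three derivatives are bounded by $C$ as multilinear maps for the operator norm.
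\end{lemma}

\begin{proof}
Let $W=W(x,y)$ and $\theta=\|W\|>0$. Take a complex eigenvector $\psi$ with eigenvalue $\pm i\theta$ and put $u=x^*\psi$. Then $\pm i\theta\,\Pi\psi=\Pi Wxu$, so $u\ne0$ and we may assume $|u|=1$. Write $u^*x^*Wxu=i\omega$. Multiplying the eigenvalue equation by $u^*x^*$ gives $|\Pi Wxu|^2=\theta^2\mp\omega\theta$, whence
\[
|Wxu|^2\ge\omega^2\mp\omega\theta+\theta^2\ge\tfrac34\theta^2 .
\]
The function $(1-\cos t)/t^2$ decreases on $(0,\pi]$, so
\[
\tfrac{21}{20}\ge u^*x^*(I-\cos\Theta)xu\ge\tfrac34(1-\cos\theta).
\]
Thus $\cos\theta\ge-0.4>\cos2$, and $\theta<2$.

Now let $W_1,W_2$ be admissible with norms at most $2$, and put $y_i=e^{W_i}x$. Define $J=e^{-W_2}e^{W_1}-I$ and $\mathfrak aM=MW_1-W_2M$. Then $\|\mathfrak a\|\le4$ and $J=\int_0^1e^{t\mathfrak a}(W_1-W_2)\,dt$. The Bernoulli series of $z/(e^z-1)$ gives
\begin{equation}\label{eq:bern}
W_1-W_2=\Big(1-\frac{\mathfrak a}2+\sum_{j\ge1}b_j\mathfrak a^{2j}\Big)J,\qquad\sum_{j\ge1}|b_j|4^{2j}=1-2\cot2<1.92 .
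\end{equation}
Both $Jx$ and $x^*J$ have norm $\|y_1-y_2\|$, so $J=J_0+O(\|y_1-y_2\|)$ with $J_0=\Pi J\Pi$. By admissibility, $\mathfrak aJ_0$ has only the two off-diagonal blocks $J_0W_1$ and $-W_2J_0$. Hence $\Pi(\mathfrak aJ_0)\Pi=0$ and $\|\mathfrak a^{2j}J_0\|\le\frac124^{2j}\|J_0\|$. Multiplying \eqref{eq:bern} by $\Pi$ on both sides, we find
\[
\|J_0\|\le0.96\|J_0\|+C\|y_1-y_2\| .
\]
So \eqref{eq:bern} gives $\|W_1-W_2\|\le C\|y_1-y_2\|$, which proves the first two claims.

The same inequality shows that the differential of $W\mapsto e^Wx$ has an inverse bounded by $C$ when $\|W\|<2$. The derivatives of $\pr$ near $\St$, and those of the exponential, are bounded through their power series. The last claim follows from the inverse function theorem by differentiating $e^Wx=\pr(X)$ three times.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}\label{sec:mean}

We assume that $\delta$ is smaller than an absolute constant, which is chosen last. Put $\rho=\cos\alpha$ and $\sigma=\sin\alpha$. Then $Y=\pr(\rho p+\sigma G)$, where the real coordinates of $G$ are independent $N(0,1/(\beta n))$.

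Let $\mathcal V$ be a fixed subspace of $\K^n$ of dimension at most $3k$ that contains the columns of $x$ and $p$. Let $q\in\St$ be the polar projection of the component of $G$ orthogonal to $\mathcal V$, and put $\Delta=\|G-q\|$. The standard net bounds for the extreme singular values of a Gaussian matrix \cite[Section 5.3]{Ver}, whose proof applies over both fields, give
\begin{equation}\label{eq:Delta}
\Prob\big(\Delta>C(\delta+t)\big)\le Ce^{-nt^2}\quad(t\ge0),\qquad \E\Delta^j\le C\delta^j\quad(j\le3).
\end{equation}
For $y\in\St$ we shall use the expansion
\begin{equation}\label{eq:pr}
\pr(y+E)=y+E-y\Herm(y^*E)+O(\|E\|^2)
\end{equation}
and the bound $\|\pr(y+E)-y\|\le C\|E\|$. Both are trivial when $\|E\|$ is not small.

Define $b(M)=\E\,\ell(M+\sigma G)$, so that $\grad F(x)=-b(\rho p)$. By symmetry, $b(\rho x)=0$. For skew-Hermitian $Z$ we have $\grad F(e^{tZ}x)=-e^{tZ}b(\rho e^{-tZ}p)$. At a critical point $x$ this yields
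\begin{equation}\label{eq:hess}
\Hess F(x)[Zx]=\rho\,Db(\rho p)[Zp]=\frac{\beta n\rho}{\sigma}\,\E\big[\ip G{Zp}\log_xY\big],
\end{equation}
where the second equality comes from differentiating the Gaussian density.

\begin{lemma}\label{lem:b}
Let $X=\rho x+M+\sigma G$ with $\|M\|\le r$, and let $\Psi$ be $\ell$ or $g_x(\ell,\ell)/k$. Let $\partial$ be a derivative of order at most two in $(M,\alpha)$, where the directions in $M$ have operator norm at most one. Then
\begin{equation}\label{eq:swap}
\partial\,\E\Psi(X)=\E\big[\partial\Psi(X);\,\sigma\Delta\le r\big]+O(\sigma/n).
\end{equation}
Consequently $D^2b=O(1)$ within distance $r$ of $\rho x$, and for every $E\in\mathrm M_{n,k}(\K)$,
\begin{equation}\label{eq:Db}
Db(\rho x)[E]=\frac\alpha\sigma\,\Pi E+\frac{2\alpha}{\alpha\rho+\sigma}\,x\Skw(x^*E)+O(\delta\|E\|).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Psi$ is bounded, differentiating the Gaussian density bounds the derivatives of $\E\Psi(X)$ of order at most three by $C(n^2/\sigma)^3$. On the event $\{\sigma\Delta\le r\}$, the matrix $X$ is within $2r$ of $y_0=\rho x+\sigma q\in\St$. There, Lemma \ref{lem:log} bounds the same derivatives of $\Psi(X)$ by $C(1+\Delta)^3$. Keeping this event fixed, we may therefore replace $\partial$ on both sides of \eqref{eq:swap} by a difference quotient with step $(\sigma/n)^8$, at a cost $O(\sigma/n)$. By \eqref{eq:Delta}, the two resulting expressions differ by at most $C(n/\sigma)^{16}e^{-cn/\sigma^2}=O(\sigma/n)$. This proves \eqref{eq:swap} and the bound on $D^2b$.

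Let $\mathcal V$ contain the columns of $E$. By \eqref{eq:swap} and Lemma \ref{lem:log},
\[
Db(\rho x)[E]=\E\,D\ell(y_0)[E]+O(\delta\|E\|).
\]
We have $W(x,y_0)=\alpha(qx^*-xq^*)$, so $\ell(y_0)=\alpha q$. If $x^*E=0$, varying $q$ in this identity gives $D\ell(y_0)[E]=(\alpha/\sigma)E$.

Suppose next that $E=xS$. The reflection $2xx^*-I$ shows that $\Pi\,Db(\rho x)[E]=0$, so only the variation $\dot\Omega$ of $\Omega=x^*Wx$ is needed. The matrix $\Skw A=x^*\sinh(W)x$ vanishes whenever $\Omega=0$, because odd powers of $W$ are then block off-diagonal. Its variation at $y_0$ thus depends on $\dot\Omega$ alone, and equals
\[
\dot\Omega\int_0^1\cos((1-t)\alpha)\cos(t\alpha)\,dt=\tfrac12(\rho+\sigma/\alpha)\,\dot\Omega .
\]
By \eqref{eq:pr} this variation is also $\Skw S$. This proves \eqref{eq:Db}.
\end{proof}

\begin{proof}[Proof of parts (ii)--(iv)]
Take $x=p$. Part (iii) follows from \eqref{eq:hess} and \eqref{eq:Db}.

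For (iv), let $E$ be horizontal with $\|E\|=1$ and with columns in $\mathcal V$. Then $\lambda E=\rho\,Db(\rho p)[E]$. For $X=\rho p+\sigma G$ we have $X=y_0+O(\sigma\Delta)$ and $\partial_\alpha X=\partial_\alpha y_0+O(\Delta)$. Since $D\ell(y_0)[E]=(\alpha/\sigma)E$ for all $\alpha$, equation \eqref{eq:swap} and Lemma \ref{lem:log} give
\[
\partial_\alpha\lambda=\partial_\alpha(\alpha\cot\alpha)+O(\delta).
\]
By (iii), $\lambda-\frac12$ has the sign of $\alpha_*-\alpha$ unless $\alpha=\alpha_*+O(\delta)$. In that interval $\partial_\alpha\lambda<0$, which proves (iv).

For (ii), on $\{\sigma\Delta\le r\}$ we have $\ell(X)=\alpha q+O(\sigma\Delta)$ and $\partial_\alpha\ell(X)=q+O(\Delta)$. Also $|g_p(V,V')|\le k\|V\|\|V'\|$ and $g_p(q,q)=k$. Thus \eqref{eq:swap} gives
\[
\partial_\alpha F(p)=k\alpha(1+O(\delta))>0 .
\]
As $\xi\to0$ we have $Y\to p$, and as $\xi\to\infty$ the law of $Y$ tends to the uniform law. Integrating in $\alpha$ and using $d=\beta nk(1+O(\delta^2))$ proves (ii).
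\end{proof}

\begin{proof}[Proof of part (i)]
A minimizer of $F$ is stable, so it suffices to show that every stable point $x$ equals $p$. Put $a=x^*p$.

\emph{Step 1: points near $p$.} If $\rho\|p-x\|\le r$, then expanding $b(\rho p)=0$ around $\rho x$ by Lemma \ref{lem:b} gives
\begin{equation}\label{eq:crit}
\|\Pi p\|+\|\Skw a\|\le C\big(\delta+\rho\|p-x\|\big)\|p-x\| .
\end{equation}
On the other hand, $p-x=\Pi p+x\Skw a-\frac12x(p-x)^*(p-x)$. Hence there is an absolute $r_1>0$ such that $\|p-x\|\le r_1$ implies $x=p$.

\emph{Step 2: small $\rho$.} Let $\rho\le r/2$. By \eqref{eq:crit}, both $\Pi p$ and $\Skw a$ are $O(\delta+\rho)$, so $(\Herm a)^2=I+O(\delta+\rho)$. Take unit vectors $u\in\K^k$ and $w\perp\mathcal V$, and let $Z=w(xu)^*-xuw^*$. Then $Zx=wu^*$ and $Zp=wu^*a$. By \eqref{eq:hess} and Lemma \ref{lem:b},
\[
0\le\rho^{-1}\Hess F(x)(wu^*,wu^*)=\frac\alpha\sigma\ip u{au}+O(\delta+\rho).
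\]
Thus $\Herm a$ has no eigenvalue near $-1$, and $\|p-x\|=O(\delta+\rho)$. By Step 1, there is an absolute $\rho_0>0$ such that $x=p$ whenever $\rho\le\rho_0$.

\emph{Step 3: no nearly antipodal direction.} Let $\kappa$ be the smallest eigenvalue of $I+\rho\Herm a$, and let $u$ be a unit eigenvector for it. Note that $\kappa\ge1-\rho>0$. We show that $\kappa\ge\kappa_0$ for an absolute $\kappa_0>0$. We may assume $\kappa\le1/4$, and then
\[
\rho\ge\tfrac34,\qquad\sigma^2\le2\kappa,\qquad|(x+p)u|^2\le2\kappa .
\]
We use the notation of Section \ref{sec:geo} with $y=Y$. The hypotheses of Lemmas \ref{lem:N} and \ref{lem:trace} hold almost surely.

We first prove that stability forces
\begin{equation}\label{eq:EQ}
\E Q_u\le C\kappa(\sqrt\kappa+\delta).
\end{equation}
From now on let $y_0=\rho p+\sigma q$. Apply \eqref{eq:pr} at $y_0=p+O(\sigma)$ with $E=\sigma(G-q)$. This gives
\[
Y=\rho p+\sigma G_T+O\big(\sigma^2(\Delta+\Delta^2)\big),
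\]
where $G_T=G-p\Herm(p^*G)$ is the $\ip\cdot\cdot$-orthogonal projection of $G$ onto $T_p\St$. Let $E_i=Z_ip$ be a $\ip\cdot\cdot$-orthonormal basis of $T_p\St$, with $Z_i$ admissible at $p$. Since $\E Wx=0$, equations \eqref{eq:Q} and \eqref{eq:hess} give
\begin{align*}
\E Q_u&=\sigma\,\E\ip{Wxu}{G_Tu}+O(\sigma^2\delta)\\
&=\frac{\sigma^2}{\beta n\rho}\sum_i\ip{\Hess F(x)[Z_ix]}{E_iuu^*}+O(\sigma^2\delta).
\end{align*}
Each term is $O(1)$, because $0\preceq\Hess F(x)\preceq\id$ and $|Z_i|\le\sqrt2$. Choose the basis so that $E_iu\ne0$ for at most $\beta n$ indices, and so that $\beta(n-2k)$ of these have $E_i=wu^*$ with $w^*x=w^*p=0$. For the latter, $Z_ix=w(au)^*=-wu^*+O(\sqrt\kappa)$, with an error of rank one. The corresponding term is
\[
-\Hess F(x)(wu^*,wu^*)+O(\sqrt\kappa)\le C\sqrt\kappa .
\]
At most $2\beta k$ terms remain, and \eqref{eq:EQ} follows.

Next put $s_0=x+y_0$. Then $s_0^*s_0=2(I+\rho\Herm a)$, so
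\[
s_0^*s_0\succeq2\kappa I,\qquad s_0^*s_0u=2\kappa u,\qquad\|s-s_0\|\le C\sigma\Delta\le C\sqrt\kappa\,\Delta .
\]
In particular $|su|\le C\sqrt\kappa(1+\Delta)$. Since $\sinc t\le C(1+\cos t+t\sin t)$ on $[0,\pi]$, we have $R_u\le C(|su|^2+Q_u)$, and hence $\E R_u\le C\kappa$.

For a small absolute $c_1$, we have $s^*s\succeq\kappa I$ on the event $\{\Delta\le c_1\}$, which has probability at least $1/2$. On this event \eqref{eq:P} gives $\kappa\le\kappa|Nu|^2\le4P_u$. Thus $\E P_u\ge\kappa/8$, and on the same event
\begin{align*}
\ip{su}{sNu}&=\ip{s_0u}{s_0Nu}+\ip{(s-s_0)u}{sNu}+\ip{s_0u}{(s-s_0)Nu}\\
&\le2\kappa P_u+C\Delta\sqrt{\kappa P_u}.
\end{align*}
The final bound also holds for $\Delta>c_1$, since then $|su|\le C\sqrt\kappa\,\Delta$. So \eqref{eq:AN} gives, almost surely,
\[
\ip u{ANu}\le-\tfrac12P_u+C(\kappa\Delta^2+Q_u).
\]
Insert this in Lemma \ref{lem:trace}, divide by $n$ and take expectations. By stability, \eqref{eq:fatou} and \eqref{eq:EQ},
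\[
0\le-\tfrac14\E P_u+C\big(\kappa\delta^2+\E Q_u+\delta^2\E R_u\big)\le\kappa\big(-\tfrac1{32}+C\sqrt\kappa+C\delta\big).
\]
This proves $\kappa\ge\kappa_0$.

\emph{Step 4: the remaining case.} Let $\rho\ge\rho_0$ and $\kappa\ge\kappa_0$. On an event $\mathcal G=\{\Delta\le c\}$ of probability $1-O(\delta)$ we have $s^*s\succeq\kappa_0I$. There $\|N\|\le4/\kappa_0$ and $P\succeq\kappa_0I/4$ by Lemma \ref{lem:N}. Hence $\mathcal N=\E[N;\mathcal G]$ satisfies $\|\mathcal N\|\le C$ and $\Herm\mathcal N\succeq cI$.

We have $x^*Y=\rho a+O(\Delta)$ and $p^*Y=\rho I+O(\Delta)$. Multiply $\E Wx=0$ on the left by $x^*$ and by $p^*\Pi$, using \eqref{eq:W} on $\mathcal G$ and $\|W\|\le\pi$ elsewhere. This gives
\[
\Skw(a\mathcal N)=O(\delta),\qquad(I-a^*a)\mathcal N=O(\delta).
\]
Similarly, stability and \eqref{eq:fatou}, with Lemma \ref{lem:trace} on $\mathcal G$ and $\Hess_xf\preceq\id$ elsewhere, give $\Herm(a\mathcal N)\succeq-C\delta I$. As $\|\mathcal N^{-1}\|\le C$, we conclude that
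\[
a=U+O(\delta),\qquad U\mathcal N=T+O(\delta),
\]
with $U$ unitary over $\K$ and $T\succeq0$. If $z$ is a complex unit eigenvector of $U$ with eigenvalue $e^{i\varphi}$, then $c\le\operatorname{Re}z^*\mathcal Nz=z^*Tz\cos\varphi+O(\delta)$. Hence $\Herm U\succ0$.

Put $y_1=\rho xU+\sigma q\in\St$. Since $\|p-xU\|^2=2\|I-\Herm(U^*a)\|=O(\delta)$, we have $Y=y_1+O(\sqrt\delta+\Delta)$. Therefore
\[
W(x,Y)=W(x,y_1)+O(\sqrt\delta+\Delta),
\]
by Lemma \ref{lem:log} if $\Delta$ is small, and trivially otherwise. The block $\Omega=x^*W(x,y_1)x$ does not depend on $q$, by uniqueness and invariance under rotations that fix $x$. Taking expectations shows that $\Omega=O(\sqrt\delta)$. Now $\rho\Skw U=x^*\sinh(W(x,y_1))x$, and this expression vanishes when the block $\Omega$ is replaced by $0$. So $\Skw U=O(\sqrt\delta)$, and $\Herm U\succ0$ gives $U=I+O(\sqrt\delta)$. Thus $\|p-x\|=O(\sqrt\delta)$, and $x=p$ by Step 1.
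\end{proof}

\subsection{Proof of Proposition \ref{prop:ends}}

From here on, constants may depend on $n$ and $k$. Let $G'$ have independent standard normal real coordinates.

\emph{Large noise.} The function $F(x)=\E f(x,\pr(G'+p/\xi))$ is smooth in $(x,1/\xi)$. By symmetry, $\E[f(x,\pr G')G']=-c_0x$ for a real number $c_0$. Differentiating the Gaussian density gives
\[
F(x)=\text{const}-c_0\xi^{-1}\ip xp+O(\xi^{-2})\qquad\text{in }C^2(\St).
\]
We claim that $c_0>0$. The matrix $Y_0=\pr G'$ is uniform and independent of $(G'^*G')^{1/2}$, whose mean is a positive scalar. It thus suffices to show that $\E[f(x,Y_0)\psi(Y_0)]<0$, where $\psi(y)=\ip xy$. The Laplacian acts on linear functions as the Casimir operator of $\K^n$, which is a negative scalar. After integration by parts, the expectation is a positive multiple of
\[
\E\,g(\grad_yf,\grad\psi)=\E\ip x{WY_0}=-\E\tr Q<0 .
\]

The critical points of $x\mapsto-\ip xp$ satisfy $p=xa$ with $a$ a Hermitian involution. If $au=-u$, the Hessian is negative in the horizontal directions $wu^*$. At $x=p$ the Hessian is $1$ on horizontal and $2$ on vertical vectors. By compactness, all stable points of $F$ are near $p$ for large $\xi$, and $F$ is strictly convex there. The assertions for large $\xi$ follow.

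\emph{Small noise.} Split $f$ with a smooth cutoff in the distance into a smooth part and a part that vanishes near the diagonal. Near $p$, the second part contributes $o(1)$ to $F$ in $C^2$, as one sees by moving the derivatives onto the Gaussian density. So $F\to f(\cdot,p)$ in $C^2$ near $p$. Hence $\mathcal H\to\id$, and $p$ is the only critical point in a fixed neighbourhood of $p$.

Suppose that $\xi_j\to0$ and that $x_j$ are stable points outside this neighbourhood. For $V\in\mathrm M_{n,k}(\K)$ put
\[
h_j(V)=\xi_j^{-1}\big(f(x_j,\pr(p+\xi_jV))-f(x_j,p)\big).
\]
Then $|h_j(V)|\le C|V|$. On bounded sets the $h_j$ are uniformly Lipschitz and semiconcave with constant $O(\xi_j)$. They also satisfy $|\nabla h_j|\ge c$ almost everywhere, since the gradient of $f(x_j,\cdot)$ has length $\dist(x_j,\cdot)$. Along a subsequence, $h_j$ converges locally uniformly to a concave function $h$, and the gradients converge almost everywhere. Thus $h$ is not constant. By \eqref{eq:pr}, it depends only on the component of $V$ in $T_p\St$.

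For skew-Hermitian $Z$,
\[
F(e^{-\xi_jtZ}x_j)=f(x_j,p)+\xi_j\,\E h_j\big(G'+\xi_j^{-1}(e^{\xi_jtZ}p-p)\big).
\]
By Gaussian smoothing, the last expectation converges to $\E h(G'+tZp)$ together with two derivatives in $t$. By stability, the limit has zero first derivative and non-negative second derivative at $t=0$. The Hessian of $h$ is a negative semidefinite measure, so it must vanish. Hence $h$ is affine with zero gradient, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:filter} and Corollary \ref{cor:fix}}

Constants may now depend on all parameters, except in expressions $O(\delta)$. From \eqref{eq:filter}, the numbers $w_m=1/v_m$ satisfy
\[
w_m=w_{m-1}+\xi^{-2}\big(1+(\mathcal Mw_{m-1})^{-1}\big).
\]
Hence $\xi^2w_m=m+O(\log m)$, which gives
\begin{equation}\label{eq:gain}
K_m=m^{-1}+O(m^{-2}\log m),\qquad P^K_m\sim\xi^2/m .
\end{equation}

The following variant of the arguments in \cite{BD,Pemantle} will be used twice.

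\begin{lemma}\label{lem:escape}
Let $c_m\asymp m^{-\vartheta}$ with $\frac12<\vartheta\le1$, and let $b_m\ge0$ be summable, both deterministic. Let $(u_m)$ be adapted to a filtration $(\mathcal F_m)$ and let $\tau$ be a stopping time. Suppose that for $m_0\le m<\tau$,
\[
u_{m+1}=u_m+B_mu_m+c_m\zeta_{m+1}+O(c_m/m).
\]
Here $B_m$ is $\mathcal F_m$-measurable with $\|B_m\|\le C/m$ and $\ip{B_mz}z\ge-b_m|z|^2$ for all $z$. The $\zeta_m$ are martingale differences with $|\zeta_m|\le C$ and $\E[|\zeta_{m+1}|^2\mid\mathcal F_m]\ge c$. Then the event $\mathcal E=\{\tau=\infty,\ u_m\to0\}$ has probability zero.
\end{lemma}

\begin{proof}
Fix a large $m$ and condition on $\mathcal F_m$, with $\tau>m$. Put $t_m^2=\sum_{j\ge m}c_j^2$, and note that $c_m$ and $\sum_{j\ge m}c_j/j$ are $o(t_m)$. Let $T$ be the first $j\ge m$ with $|u_j|\ge Lt_m$. Before $\tau$,
\[
|u_{j+1}|\ge(1-b_j)|u_j|+c_j\ip{\zeta_{j+1}}{u_j/|u_j|}-O(c_j/j).
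\]
Divide by the products of the factors $1-b_j$, which lie in $[\frac12,1]$, and apply Kolmogorov's inequality. If the constant $L$ is large, then with conditional probability at least $1/2$ we have $|u_j|\ge Lt_m/8$ for all $T\le j<\tau$. Thus $\Prob(\mathcal E,T<\infty)\le\frac12\Prob(T<\infty)$.

Let $\pi_0=\Prob(\mathcal E,T=\infty)$, which vanishes if $T=m$. Otherwise the process stopped at $T\wedge\tau$ is bounded by $2Lt_m$. Before that time, the conditional mean of $|u_{j+1}|^2-|u_j|^2$ is at least $cc_j^2/2$, up to errors whose sum is $o(t_m^2)$. The stopped process tends to zero with probability at least $\pi_0$, so
\[
4L^2(1-\pi_0)\ge c\pi_0/2-o(1).
\]
Hence $\Prob(\mathcal E\mid\mathcal F_m)\le(1+\pi_0)/2$ stays bounded away from one. L\'evy's zero-one law finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
\emph{Convergence to a critical point.} In the ambient space,
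\[
\mu_m=\mu_{m-1}+K_m\big(-\grad F(\mu_{m-1})+\zeta_m\big)+O(K_m^2),
\]
where the $\zeta_m$ are bounded martingale differences. The covariance of $\log_xY$ is continuous in $x$ by dominated convergence. It is positive definite on $T_x\St$, because $\log_xY$ has a density.

Put $x_j=\mu_{2^j}$, $a_j=|\grad F(x_j)|$ and $e_j=2^{-j/3}$. By Doob's inequality and the Borel--Cantelli lemma, almost surely the partial sums of $K_m\zeta_m$ over $2^j<m\le2^{j+1}$ are at most $e_j$ for large $j$. By \eqref{eq:gain} and Gronwall's inequality, during this block the filter follows the flow of $-\grad F$ for time $\log2$, with error $O(e_j)$. Along the flow, $|\grad F|$ changes by a bounded factor in that time. So the filter moves by $O(a_j+e_j)$ within the block, and
\[
F(x_{j+1})\le F(x_j)-ca_j^2+Ce_j^2 .
\]
For large $C'$, the sequence $L_j=F(x_j)+C'e_j^2$ therefore eventually satisfies $L_j-L_{j+1}\ge c(a_j+e_j)^2$, and it has a limit $L$.

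As $F$ is analytic and $\St$ is compact, the \L ojasiewicz inequality \cite{Loj} provides $\theta\in[\frac12,1)$ such that $|F-L|^\theta\le C|\grad F|$ wherever $|F-L|$ is small. Thus $(L_j-L)^\theta\le C(a_j+e_j)$, and by concavity
\[
(L_j-L)^{1-\theta}-(L_{j+1}-L)^{1-\theta}\ge c(a_j+e_j).
\]
Hence $\sum_j(a_j+e_j)<\infty$, and $\mu_m$ converges to a critical point.

\emph{The limit is stable.} Let $x$ be critical but not stable, and let $\mathcal U$ be the sum of the negative eigenspaces of $\Hess F(x)$. By the centre-stable manifold theorem \cite{Kelley}, the flow has a locally invariant $C^3$ manifold through $x$ that is tangent to $\mathcal U^\perp$. Write it as $\{\chi=0\}$, where $\chi$ takes values in $\mathcal U$ and $d\chi(x)$ is the orthogonal projection. By invariance, $d\chi(-\grad F)=B\chi$ for a continuous matrix function $B$ with $B(x)=-\Hess F(x)|_{\mathcal U}$.

On a small neighbourhood of $x$ we have $\ip{Bz}z\ge c|z|^2$, so $\chi$ vanishes at all critical points there. Apply Lemma \ref{lem:escape} to $u_m=\chi(\mu_m)$, with $c_m=K_{m+1}$, $b_m=0$, and $\tau$ the first exit time after $m_0$. As $m_0$ is arbitrary, the limit lies in this neighbourhood with probability zero. Countably many such neighbourhoods cover all critical points that are not stable.

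\emph{Rates.} Under the additional hypothesis, Theorem \ref{thm:mean} and Proposition \ref{prop:ends} show that $\mu_m\to p$ and $\lambda>0$. They also show that every vertical eigenvalue exceeds $\lambda_0=\min(\lambda,\frac12)$. Near $p$, the vectors $z_m=\log_p\mu_m$ satisfy
\begin{equation}\label{eq:z}
z_m=z_{m-1}+K_m\big(-\mathcal Hz_{m-1}+O(|z_{m-1}|^2)+\tilde\zeta_m\big)+O(K_m^2).
\end{equation}
Here $|\cdot|$ now denotes the norm of $g_p$, and the $\tilde\zeta_m$ are bounded martingale differences whose conditional covariances tend to $\Gamma$. We set $\tilde\zeta_m=0$ at the finitely many times when $\mu_{m-1}$ is not near $p$.

Fix $\gamma\in(\lambda_0/2,\lambda_0)$. In a small enough neighbourhood of $p$ and for large $m$, the sequence $m^{2\gamma}|z_m|^2$ is a supermartingale up to summable errors. Hence $|z_m|=O(m^{-\gamma})$ almost surely.

For an eigenvalue $\lambda'$ of $\mathcal H$, let primes denote components in its eigenspace. By \eqref{eq:gain}, for large $m_0$ the product $\pi_m=\prod_{j=m_0}^m(1-\lambda'K_j)$ is asymptotic to a positive multiple of $m^{-\lambda'}$. Solving \eqref{eq:z} gives, almost surely,
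\begin{equation}\label{eq:solve}
\frac{z_m'}{\pi_m}=\text{const}+\sum_{j\le m}\frac{K_j}{\pi_j}\tilde\zeta_j'+\sum_{j\le m}O\big(j^{\lambda'-1-2\gamma}\big).
\end{equation}
If $\lambda\ge\frac12$, then $2\gamma>\frac12$, and only the martingale term matters on the scales in (i) and (ii). The sum $\pi_m^2\sum_{j\le m}K_j^2/\pi_j^2$ is asymptotic to $1/((2\lambda'-1)m)$ if $\lambda'>\frac12$, and to $(\log m)/m$ if $\lambda'=\frac12$. The martingale central limit theorem gives (i) and (ii).

If $\lambda<\frac12$, both series in \eqref{eq:solve} converge almost surely for $\lambda'=\lambda$. For $\lambda'>\lambda$, Kronecker's lemma gives $z'_m=o(m^{-\lambda})$. So $m^\lambda z_m$ converges to a horizontal vector.

It remains to show that this vector is non-zero. The isometry $2pp^*-I$ preserves $F$. In normal coordinates it fixes the vertical component of $z$ and negates the horizontal component $z^h$. The horizontal part of the drift is therefore odd in $z^h$, and so it equals $-(\lambda\id+O(|z|))z^h$. Take $\lambda'=\lambda$ and apply Lemma \ref{lem:escape} to $u_m=z_m^h/\pi_m$, with $c_m\asymp m^{\lambda-1}$, $b_m=Cm^{-1-\gamma/2}$, and $\tau$ the first $m\ge m_0$ at which $\dist(\mu_m,p)>m^{-\gamma/2}$. Almost surely $\tau=\infty$ for some $m_0$. This proves (iii).
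\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fix}]
Put $\omega=(\tan\alpha)/\alpha$. The preceding proof applies with $F$, $\mathcal H$ and $\Gamma$ replaced by $\omega F$, $\omega\mathcal H$ and $\omega^2\Gamma$. By Theorem \ref{thm:mean}(iii), $\omega\lambda=1+O(\delta)$, and all eigenvalues of $\omega\mathcal H$ are at least $1-O(\delta)$. So case (i) holds, with covariance $\omega^2(2\omega\mathcal H-\id)^{-1}\Gamma$.

In Section \ref{sec:mean} we found $\log_pY=\alpha q+O(\sigma\Delta)$, with an absolute constant and with $q$ horizontal. The horizontal part of $\Gamma$ thus has trace $k\alpha^2(1+O(\delta))$, and the vertical part has trace $k\alpha^2O(\delta)$. The limiting covariance therefore has trace
\[
k\tan^2\alpha\,(1+O(\delta))=d\,\xi^2(1+O(\delta)).\qedhere
\]
\end{proof}

\section{Comparison with simulations}\label{sec:sim}

The table lists the leading term $\alpha\cot\alpha$ of $\lambda$ for the real manifolds and noise levels simulated in \cite{FPV2}.

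\begin{center}
\begin{tabular}{c|cccc}
&$\St_{4,2}$&$\St_{6,3}$&$\St_{12,3}$&$\St_{15,5}$\\\hline
$\xi^2=0.1$&$0.89$&$0.85$&$0.76$&$0.72$\\
$\xi^2=0.5$&$0.68$&$0.60$&$0.48$&$0.45$
\end{tabular}
\end{center}

All values in the first row are well above $1/2$, while those in the second row cross $1/2$ as the dimension grows. This agrees with the behaviour reported in \cite{FPV2}. The comparison is only indicative: these dimensions are not covered by Theorem \ref{thm:mean}, and the simulated noise is described there as centred at $X_0$ rather than at $\pr(X_0)$.

\end{document}
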